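# Recovering Real Scores from Two Rankings: Sharp Estimation Rates for the QuickSort Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon's QuickSort model ranks $n$ items by sorting them with noisy logistic comparisons. Only the final ranking is observed. We ask how many rankings are needed to learn the $n$ scores, and how much is lost by not seeing the pivots.

For bounded scores, one ranking is not enough and two are. From $m$ rankings, $2\le m=n^{o(1)}$, the minimax mean squared error per item is $(4+o(1))/(m\log_2 n)$. Revealing every pivot and every comparison would not improve the constant. For fixed $m$ the optimum is attained by counting pairs and solving a linear system. We also show that the formula fails once $m$ is a power of $n$.

In the Plackett-Luce model, which has the same pairwise probabilities, no bounded number of rankings gives vanishing error.

## 1 Introduction

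Ailon [1] proposed a ranking model in which QuickSort is run with Bradley-Terry comparisons. He proved that every pair of items, whether or not it is compared, is ordered in the output with its Bradley-Terry probability. The Plackett-Luce model has the same property. For learning from full rankings he considered Plackett-Luce the more convenient of the two, because a QuickSort ranking does not disclose its pivots.

This raises a statistical question. A run compares a typical item with about $\log_2 n$ pivots, but reports only its rank, and that rank is largely decided by the first few comparisons. Can the information in the later comparisons be recovered?

We show that asymptotically all of it can, as soon as there are two rankings. The reason is that neighbors in a QuickSort ranking have given identical answers to many comparisons, and so have nearly equal scores. One ranking therefore divides the items into homogeneous groups, without telling us the score of any group. A second ranking measures these scores, by showing how often members of one group precede members of another.

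Let $R_m(n)$ denote the minimax error from $m$ rankings. Theorems 4.1 and 5.1 show that $R_1(n)$ is bounded away from zero and that, for $m=m(n)\ge2$,

$$R_m(n)=\frac{4+o(1)}{m\log_2 n}\qquad\text{if and only if}\qquad m=n^{o(1)}.$$

The scores are arbitrary points of a fixed interval. No separation, features or prior distribution are assumed.

## 2 Score Estimation in Context

Let $V=\{1,\dots,n\}$, $\sigma(x)=1/(1+e^{-x})$ and $p_{uv}=\sigma(s_u-s_v)$. The model $\mathrm{QS}_s$ chooses a uniform pivot $w$, independently sends each other item $u$ left with probability $p_{uw}$ and right otherwise, and recurses on both sides. We write $\pi(u)$ for the rank of $u$ in the output, and $u\prec v$ if $\pi(u)<\pi(v)$. The *execution* is the record of all pivots and comparisons.

Scores are identifiable only up to a common shift. For $f\in\mathbb R^n$, let $f^\circ$ be $f$ minus its mean. We use the normalized inner product $\langle f,g\rangle=\frac1n\sum_u f_ug_u$ and its norm $\|\cdot\|$.

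**Definition 2.1** *Fix $B>0$. The minimax risk is*
$$R_m(n)=\inf_{\hat s}\ \sup_{s\in[-B,B]^n}\mathbb E\|\hat s-s^\circ\|^2,$$
*where $\hat s$ is a function of $m$ independent rankings drawn from $\mathrm{QS}_s$. The risk $R^*_m(n)\le R_m(n)$ is defined in the same way, with the executions observed as well.*

Throughout, $\ell=\log_2n$ and $n\to\infty$. Positive constants $c,C$ may depend on $B$. For a random vector $X$ we put $\|X\|_q=(\frac1n\sum_u\mathbb E|X_u|^q)^{1/q}$.

**Noisy QuickSort.** The closest work is by Maystre and Grossglauser [8]. They take scores from a Poisson process of rate $\lambda$, so that the range grows with $n$, and show that aggregating $O(\lambda^2\log^5 n)$ outputs nearly recovers the true order. To fit scores, they use the recorded comparisons. El Mesaoudi-Paul, Hüllermeier and Busa-Fekete [4] describe the likelihood of a noisy QuickSort model recursively, and propose maximum likelihood fitting for noisy sorting models. We know of no earlier minimax bounds for estimating scores from QuickSort outputs alone.

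**Thurstonian models.** Suppose a ranking is obtained by sorting scores plus i.i.d. noise whose density has Fisher information $\mathcal I$. Plackett-Luce is the Gumbel case, with $\mathcal I=1$. By Hajek, Oh and Xu [6, Theorem 1], the minimax risk from $m$ full rankings is at least
$$\frac{1-1/n}{2m\mathcal I+10/B^2}.\tag{1}$$
In these models, longer rankings cannot make up for having few of them.

## 3 Two Local Properties of QuickSort

The first property extends pairwise stability [1, Theorem 4.1] from one pair to many. It rests on the pivot condition of [1], which for logistic probabilities is the identity
$$p_{aw}p_{wb}=p_{ab}\,(p_{aw}p_{wb}+p_{bw}p_{wa}).$$
The analogous independence for Plackett-Luce is used in [6].

**Lemma 3.1** *If $\mathcal M$ is a collection of disjoint ordered pairs, the events $a\prec b$, $(a,b)\in\mathcal M$, are independent under $\mathrm{QS}_s$ and have probabilities $p_{ab}$.*

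**Proof** We show by induction on $|V|$ that, for every such $\mathcal M$, all the events hold with probability $\prod p_{ab}$. Condition on the first pivot $w$ and on the split. By induction, the conditional probability is $\prod\xi_{ab}$. Here $\xi_{ab}=p_{ab}$ if $a,b$ go to the same side, and otherwise $\xi_{ab}$ indicates that the split puts $a$ before $b$.

Given $w$, the $\xi_{ab}$ depend on disjoint sets of coins, so they are independent. If $w\in\{a,b\}$ then $\mathbb E\xi_{ab}=p_{ab}$. Otherwise
$$\mathbb E\xi_{ab}=p_{aw}p_{wb}+(1-p_{aw}p_{wb}-p_{bw}p_{wa})p_{ab}=p_{ab}.\qquad\blacksquare$$

The second property is that the pivots an item meets approach its own score. QuickSort thus acts like an adaptive test in the sense of item response theory [2].

Number the recursion levels from $1$, and regard the item of a singleton call as its pivot. Given a depth $K$, call the pivots of the first $K$ levels *early*, and call the level-$(K+1)$ calls *cells*. There are fewer than $2^K$ early pivots. The cells are the intervals of the ranking that remain when these are removed.

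**Definition 3.1** *The path of $u$ is the sequence $(t_k(u),Y_k(u))_{k\le K}$, where $t_k(u)$ is the score of the pivot that $u$ meets at level $k$, and $Y_k(u)$ indicates that $u$ goes left. From the level at which $u$ is a pivot onwards, we set $t_k(u)=s_u$ and let $Y_k(u)$ be a fresh fair coin.*

Given the past and $t_k(u)$, the bit $Y_k(u)$ always has mean $\sigma(s_u-t_k(u))$. Items in the same cell have the same path.

Take $r$ independent runs, so that each item has $N=rK$ pairs $(t,Y)$. Put
$$g_u(x)=\sum_{(t,Y)}\bigl(Y-\sigma(x-t)\bigr),\qquad G_u=g_u(s_u).$$
The *oracle estimate* $\theta_u$ maximizes, over $[-B-1,B+1]$, the concave log-likelihood with derivative $g_u$. It uses the pivots and their true scores, so it serves only as a benchmark.

**Lemma 3.2** *We have $\|G\|_2\le\sqrt N/2$ and $\|\theta-s\|_8\le C/\sqrt N$. For $K\ge2$,*
$$\Bigl\|\theta-s-\frac{4G}N\Bigr\|_2\le\frac{C\ln K}{K\sqrt N}.$$

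**Proof** The variable $G_u$ is a sum of $N$ martingale differences, each bounded by $1$ and of conditional variance at most $1/4$. Hence $\|G\|_2\le\sqrt N/2$, and $\|G\|_8\le C\sqrt N$ by Azuma's inequality. On the interval of maximization $-g_u'\ge cN$, and optimality gives $g_u(\theta_u)(\theta_u-s_u)\ge0$. Therefore $|\theta_u-s_u|\le|G_u|/(cN)$, which proves the second claim.

Fix one run and $k\ge2$, and let $\theta'$ be the oracle estimate from its first $k-1$ levels. It is constant on each level-$k$ call, and the pivot is uniform in that call. Items in no such call have $t_k(u)=s_u$. It follows that $\|t_k-\theta'\|_8=\|s-\theta'\|_8$, and so
$$\|t_k-s\|_8\le C/\sqrt k.\tag{2}$$
This bound is trivial for $k=1$.

Put $e=\theta_u-s_u$. We claim that
$$\Bigl|e-\frac{4G_u}N\Bigr|\le5|e|\Bigl(e^2+\frac1N\sum_{(t,Y)}(t-s_u)^2\Bigr).$$
If $\theta_u$ is an endpoint, this follows from $|e|\ge1$ and $|G_u|\le N$. Otherwise $G_u=e\sum\sigma'(\zeta-t)$ for some $\zeta$ between $s_u$ and $\theta_u$, and the claim follows from $0\le1-4\sigma'(x)\le x^2/4$. By Hölder's inequality and (2), the right side has $\|\cdot\|_2$-norm at most $CN^{-1/2}(N^{-1}+K^{-1}\sum_{k\le K}1/k)$. $\blacksquare$

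## 4 The New Estimator

Let $h=\lceil\ell^2\rceil$ and $\lambda=\ell^{-1/2}$. Let $\Lambda(x)$ be the logit of $x$ after $x$ is clipped to $[\sigma(-2B),\sigma(2B)]$. Given rankings $\pi_1,\dots,\pi_m$ with $m\ge2$, put $\pi_{m+1}=\pi_1$ and proceed as follows.

1. Cut each $\pi_i$ into consecutive *windows* of between $h$ and $2h$ items. Let $W_i(u)$ be the window containing $u$, and let $\mathcal H_i$ be the space of vectors constant on these windows.

2. For distinct windows $W,W'$ of $\pi_i$, let $F_i(W,W')$ be the fraction of pairs $(u,v)\in W\times W'$ with $u\prec v$ in $\pi_{i+1}$. Set $F_i(W,W)=1/2$, and define
$$T^i_u=\frac1n\sum_v\Lambda\bigl(F_i(W_i(u),W_i(v))\bigr).$$

3. Output $\hat s=\frac1m\sum_if^i$, where the $f^i\in\mathcal H_i$ minimize
$$Q(f)=\Bigl\|\frac1m\sum_if^i\Bigr\|^2-\frac2m\sum_i\langle f^i,T^i\rangle+\frac\lambda m\sum_i\|f^i-T^i\|^2.$$

The quadratic $Q$ is strictly convex, so step 3 is a linear system. Each $T^i$ already has error $O(1/\ell)$. Step 3 combines them to reach the optimal constant.

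**Theorem 4.1** *For $2\le m\le n^{1/3}$,*
$$R_m(n)\le\frac{4+o(1)}{m\log_2(n/m^2)}.$$
*For $2\le m\le\ell^{1/3}$, the polynomial-time estimator above attains this bound.*

**Proof (of Theorem 4.1):** All bounds below are uniform in $s$. Suppose first that $m\le\ell^{1/3}$, and take $K=\lfloor\ell-4\log_2\ell\rfloor$.

*Windows are homogeneous.* Let $Z^i$ be the oracle estimate from run $i$ alone, reset to $0$ on every window that contains an early pivot. Every other window lies inside a cell, so $Z^i\in\mathcal H_i$. The fraction of items reset is at most $2h2^K/n\le C/\ell^2$. Apply Lemma 3.2 to each run. The $m$ vectors $G$ are independent and centered, so
$$\|Z^i-s\|_4\le\frac C{\sqrt\ell},\qquad\Bigl\|\frac1m\sum_iZ^i-s\Bigr\|_2\le\frac2{\sqrt{mK}}+\frac C\ell=\frac{2+o(1)}{\sqrt{m\ell}}.\tag{3}$$
Let $P_i$ be the orthogonal projection onto $\mathcal H_i$. It averages over windows, so it does not increase $\|\cdot\|_4$, and it fixes $Z^i$. Hence
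$$\|s-P_is\|_4\le2\|s-Z^i\|_4\le C/\sqrt\ell.\tag{4}$$

*Step 2 estimates the window means.* Condition on $\pi_i$, which is independent of $\pi_{i+1}$. Let $a_W$ be the mean score in a window $W$, and let $b_W$ be the mean of $(s_u-a_W)^4$ over $W$.

For $W\ne W'$, Lemma 3.1 shows that only pairs sharing an item contribute to the variance of $F_i(W,W')$. The variance is therefore at most
$$\frac{|W|+|W'|}{4|W||W'|}\le\frac1{2h}.$$
The mean of $F_i(W,W')$ is the average of $\sigma(s_u-s_v)$ over $W\times W'$. In a Taylor expansion about $a_W-a_{W'}$ the linear term averages to zero, so this mean equals $\sigma(a_W-a_{W'})+O(\sqrt{b_W}+\sqrt{b_{W'}})$. Since $\Lambda$ is Lipschitz,
$$\mathbb E\Bigl[\bigl(\Lambda(F_i(W,W'))-a_W+a_{W'}\bigr)^2\Bigm|\pi_i\Bigr]\le C\,(1/h+b_W+b_{W'}).$$
This also holds for $W=W'$. Put $e^i=T^i-P_is^\circ$. Jensen's inequality and (4) give
$$\|e^i\|_2^2\le C\bigl(1/h+\|s-P_is\|_4^4\bigr)\le C/\ell^2.\tag{5}$$

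*Step 3 competes with the oracle.* For $f^i\in\mathcal H_i$ we have $\langle f^i,T^i\rangle=\langle f^i,s^\circ\rangle+\langle f^i,e^i\rangle$. Completing squares shows that, up to a term independent of $f$,
$$Q(f)=\Bigl\|\frac1m\sum_if^i-s^\circ\Bigr\|^2+\frac\lambda m\sum_i\Bigl\|f^i-T^i-\frac{e^i}\lambda\Bigr\|^2.$$
Compare the minimizer with $f^i=Z^i-\bar s$, where $\bar s$ is the mean of $s$. This yields
$$\|\hat s-s^\circ\|^2\le\Bigl\|\frac1m\sum_iZ^i-s\Bigr\|^2+\frac2m\sum_i\Bigl(\lambda\|Z^i-\bar s-T^i\|^2+\frac{\|e^i\|^2}\lambda\Bigr).$$
By (3)–(5), $\|Z^i-\bar s-T^i\|_2\le C/\sqrt\ell$. The risk is therefore at most $(4+o(1))/(m\ell)+C\ell^{-3/2}$. The last term is $o(1/(m\ell))$, which settles this case.

Now suppose that $\ell^{1/3}<m\le n^{1/3}$. Here we can afford to hold out some rankings and use them to select among guesses of the pivots. Hold out $j=\lceil\sqrt m\rceil$ rankings, and put $r=m-j$ and $K=\lfloor\log_2(n/(m^2\ell^5))\rfloor$.

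*Candidates.* For each of the other $r$ rankings, guess the first $K$ levels of its recursion tree. A guess declares each node empty, or assigns it a pivot rank and a pivot score in $[-B,B]\cap\frac1n\mathbb Z$. A consistent guess determines $r$ paths for every item that it never uses as a pivot. Compute the oracle estimate from these paths, give the remaining items the value $0$, and center the vector. Let $\mathcal F$ be the set of resulting vectors. Then $\ln|\mathcal F|\le Cm2^K\ell$.

Let $f_*$ come from the correct guess, with pivot scores rounded. Moving every $t$ by at most $1/n$ leaves the new function $g_u(x)$ between the old values $g_u(x\pm1/n)$, so it moves $\theta_u$ by at most $1/n$. Thus
$$\|f_*-\theta^\circ\|^2\le n^{-2}+Cm2^K/n=o(1/(m\ell)).$$
Lemma 3.2 now gives
$$\|f_*-s^\circ\|_2\le\frac{2+o(1)}{\sqrt{rK}}.\tag{6}$$

*Held-out measurements.* We use a truncated form of the inverse sampling estimator of a logarithm [3]. Let $A^k_{uv}$ indicate that $u\prec v$ in each of the first $k$ held-out rankings, and put
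$$D_{uv}=\sum_{k=1}^j\frac{A^k_{uv}-A^k_{vu}}k,\qquad y_u=\frac1n\sum_{v\ne u}D_{uv},\qquad\nu=\mathbb Ey.$$
Then $|D_{uv}|\le\ell$ for large $n$. Since $\sum_{k\ge1}(p_{uv}^k-p_{vu}^k)/k=s_u-s_v$ and $\ell<m^3$,
$$\|\nu-s^\circ\|\le Ce^{-cj}=o\bigl((m\ell)^{-1/2}\bigr).\tag{7}$$

For a fixed vector $f$ we have $\langle f,y\rangle=n^{-2}\sum_{u<v}(f_u-f_v)D_{uv}$. Following Hoeffding [7], write this as an average over $n$ matchings, given by the value of $u+v$ modulo $n$. Within a matching the $D_{uv}$ are independent by Lemma 3.1, and $\sum(f_u-f_v)^2\le2n\|f\|^2$. Jensen's inequality and Hoeffding's lemma give, for all real $x$,
$$\mathbb E\exp\bigl(x\langle f,y-\nu\rangle\bigr)\le\exp\bigl(x^2\ell^2\|f\|^2/n\bigr).$$
Let $\Gamma$ be the maximum of $\langle f-f',y-\nu\rangle/\|f-f'\|$ over distinct $f,f'\in\mathcal F$. Since $\mathcal F$ is independent of $y$, a union bound gives
$$\mathbb E\Gamma^2\le C\ell^2\cdot m2^K\ell/n\le C/(m\ell^2).\tag{8}$$

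*Selection.* Output the $\hat s\in\mathcal F$ nearest to $y$. Then
$$\|\hat s-\nu\|^2-\|f_*-\nu\|^2\le2\langle\hat s-f_*,y-\nu\rangle\le2\Gamma\bigl(\|\hat s-\nu\|+\|f_*-\nu\|\bigr).$$
Hence $\|\hat s-s^\circ\|\le\|f_*-s^\circ\|+2\|\nu-s^\circ\|+2\Gamma$. The theorem follows from (6)–(8), because $rK=(1-o(1))\,m\log_2(n/m^2)$. $\blacksquare$

## 5 The Cost of Hidden Pivots

With many rankings, the difficult score vectors are nearly constant. We first show that in this regime a ranking loses the information in the deeper half of the recursion.

Consider a run on $M\le n$ items with scores in $[-\varepsilon,\varepsilon]$, where $\varepsilon^2\le1/3$. The derivative in $s_u$ of the log-probability of the execution is
$$N^s_u=\sum_{v\text{ compared with }u}\bigl(\mathbf 1[u\prec v]-p_{uv}\bigr).$$
For the ranking, the corresponding derivative is $\varphi_u=\mathbb E_s[N^s_u\mid\pi]$. Write $\bar{\mathbb E}$ for expectation combined with averaging over the $M$ items. The Fisher information per item of the ranking is $I(s)=\bar{\mathbb E}_s\varphi^2$.

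Two non-pivots in a call go to the same side with probability at most $(1+\varepsilon^2)/2$. By counting pairs that share a call,
$$\mathbb E[\text{number of comparisons at level }k+1]\le\min\Bigl\{M,\ M^2\Bigl(\frac{1+\varepsilon^2}2\Bigr)^k\Bigr\}.\tag{9}$$
The terms of $N^s_u$ are martingale differences, so
$$I(s)\le\bar{\mathbb E}_s(N^s)^2\le C\ell.\tag{10}$$

**Lemma 5.1** *Fix $\gamma>0$. Uniformly over $M\le n$ and $s\in[-\varepsilon,\varepsilon]^M$ with $M\varepsilon^2\le n^{-\gamma}$,*
$$I(s)\le\tfrac18\log_2M+o(\ell).$$

**Proof** We begin with $s=0$. Bounded $M$ is trivial, so assume that $L=\log_2M$ is large. The ranking is uniform and independent of the shape of the recursion tree. Hence $\varphi_u=a(\pi(u))$, where $a(r)$ is the expectation of $N^0$ for the item of rank $r$. Thus $I(0)=\|a\|^2$, with the norm now normalized over the $M$ ranks.

Put $k_0=\lceil(L+\log_2L)/2\rceil$ and $k_1=\lfloor L-3\log_2L\rfloor$. We split $a$ according to three kinds of comparisons.

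*(i) Comparisons at levels beyond $k_1$.* By Jensen's inequality, martingale orthogonality and (9), this part has squared norm at most $\sum_{k\ge k_1}\min\{1,M2^{-k}\}=O(\ln L)$.

*(ii) Comparisons made as the pivot at a level $k\le k_1$.* Condition on the earlier levels, which fix the ranks occupied by each call. In a call of size $q+1$, the pivot sends $J\sim\mathrm{Bin}(q,1/2)$ items left. The expected contribution at the $(j+1)$-st rank of the call is $(q/2-j)\Pr[J=j]$. The squares of these numbers sum to at most $\frac q4\max_j\Pr[J=j]\le C\sqrt q$. Over all calls of the level, they sum to at most $C\sqrt{2^kM}$. Level $k$ therefore contributes norm at most $C(2^k/M)^{1/4}$, and the total is $O(1)$.

*(iii) Comparisons made as a non-pivot at levels up to $k_1$.* We use the usual representation of a digital search tree. Give the items independent uniform keys in $[0,1]$, and let a non-pivot go left at level $k$ when the $k$-th binary digit of its key is $0$. Let $\chi_k(x)$ be $1$ if that digit of $x$ is $0$, and $-1$ otherwise. Let $x_{(r)}$ be the $r$-th smallest key.

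Suppose that $u$ is not a pivot in the first $k_1$ levels, and let $\Delta$ be the dyadic interval of length $2^{-k_1}$ containing its key. Every item with key outside $\Delta$ is ordered relative to $u$ according to the keys, except possibly the $k_1$ pivots that $u$ meets. So $\pi(u)$ is within $k_1$ of the interval $\{r:x_{(r)}\in\Delta\}$.

Consequently, for all but $(2k_1+1)2^{k_1}\le3M/L^2$ ranks $r$, the contribution is exactly $\frac12\sum_{k\le k_1}\chi_k(x_{(r)})$. At the other ranks the discrepancy is at most $L$. Up to an error of norm $O(1)$, this part of $a$ is therefore
$$r\mapsto\frac12\sum_{k\le k_1}\mathbb E\chi_k(x_{(r)}).$$

The densities $\beta_r$ of the $x_{(r)}$ average to $1$, and the $\chi_k$ are orthonormal on $[0,1]$. By Jensen's inequality, the terms with $k\le k_0$ together have norm at most $\sqrt{k_0}/2$.

For the other terms, note that $\beta_r$ is a unimodal beta density, and Stirling's formula gives $\max\beta_r\le CM/\sqrt{\min(r,M+1-r)}$. Integration by parts gives $|\mathbb E\chi_k(x_{(r)})|\le2^{1-k}\max\beta_r$. So term $k$ has norm at most $C2^{-k}\sqrt{ML}$, and the terms with $k>k_0$ total $O(1)$.

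Altogether $\|a\|\le\sqrt{k_0}/2+O(\sqrt{\ln L})$, which proves the lemma at $s=0$.

For general $s$, let $\mathcal L$ be the likelihood ratio of the execution under $s$ and under $0$. Let $\mathcal G$ be the event that there are no comparisons beyond level $\ell^2$ and that $|\ln\mathcal L|\le n^{-\gamma/4}$. Under either law, each comparison adds to $\ln\mathcal L$ a term of size $O(\varepsilon)$ and conditional mean $O(\varepsilon^2)$. By (9), and by Azuma's inequality for the first $M\ell^2$ comparisons, $\mathcal G$ fails with probability $n^{-\omega(1)}$ under both laws.

Since $\varphi_u$, $N^s_u$ and $N^0_u$ are bounded by $n$, the complement of $\mathcal G$ contributes $o(1)$ to all their second moments. In particular,
$$\Phi^2:=\bar{\mathbb E}_0\varphi^2\le(1+o(1))I(s)+o(1).$$
If $u$ takes part in $d_u\le M$ comparisons, then $|N^s_u-N^0_u|\le\varepsilon d_u$. On $\mathcal G$ the average of $d_u^2$ is at most $2M\ell^2$. Together with (10), this gives $\bar{\mathbb E}_0[(\mathcal LN^s-N^0)^2\mathbf 1_{\mathcal G}]=o(1)$. Also $\bar{\mathbb E}_0[\varphi N^0]\le\Phi\sqrt{I(0)}$, because $\varphi$ is a function of $\pi$. Therefore
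$$I(s)=\bar{\mathbb E}_s[\varphi N^s]=\bar{\mathbb E}_0[\varphi\,\mathcal LN^s\mathbf 1_{\mathcal G}]+o(1)\le\Phi\bigl(\sqrt{I(0)}+o(1)\bigr)+o(1).$$
It follows that $I(s)\le(1+o(1))I(0)+o(1)$. $\blacksquare$

**Theorem 5.1** *We have $R_1(n)\ge(1-1/n)B^2/4$. For every $m=m(n)$,*
$$R_m(n)\ge\frac{4-o(1)}{m\log_2\bigl(n/\sqrt{\min(m,n)}\bigr)}.$$
*If $m=n^{o(1)}$, then also $R^*_m(n)\ge(4-o(1))/(m\ell)$.*

**Proof (of Theorem 5.1):** For the first claim, let $s$ be a uniform permutation of a zero-sum vector with entries $\pm B$, and one entry $0$ if $n$ is odd. A single ranking is then uniform, just as it is for $s=0$. An estimator with worst-case risk $R$ has $\mathbb E\|\hat s\|^2\le R$ at $s=0$, and hence also under this prior. The triangle inequality gives $B\sqrt{1-1/n}\le2\sqrt R$.

For the other claims we adapt the proof of the van Trees inequality [5]. Passing to a subsequence, assume that $\log_2\min(m,n)/\ell\to\mu\in[0,1]$. Fix $\eta>0$, with $\eta<\mu$ if $\mu>0$, and put
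$$\varepsilon^2=\frac1{m\sqrt\ell},\qquad K_1=\lfloor(1-\mu-\eta)_+\ell\rfloor,\qquad K_2=\lceil(1-\mu+\eta)\ell\rceil.$$
Draw the scores independently with density $\rho(x)\propto(1-x^2/\varepsilon^2)^2$ on $[-\varepsilon,\varepsilon]$. Its Fisher information is $10/\varepsilon^2=o(m\ell)$. Give the estimator the first $K_2$ levels of every execution, in addition to the rankings.

Fix an item $u$. The derivative in $s_u$ of the log-probability of the data from run $i$ has two parts:

- a term $\mathbf 1[u\prec v]-p_{uv}$ for each revealed comparison of $u$;
- a term $U_i$ from the ranking of the cell of $u$ at depth $K_2$, if $u$ lies in a cell.

Let $S_i$ be this derivative with the terms omitted in which $u$ is the pivot at a level at most $K_1$. Given $s$, the $S_i$ are independent and centered.

Let $A$ be the event that $u$ is not a pivot in the first $K_1$ levels of any run. It is determined by the data, and on $A$ nothing is omitted. By symmetry of the prior, $\Pr[A]\ge1-m(2^{K_1}-1)/n\to1$.

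Integrate by parts in $s_u$, separately for each value of the data in $A$. This gives
$$(1-1/n)\Pr[A]=\mathbb E\Bigl[(\hat s_u-s_u^\circ)\Bigl(\frac{\rho'(s_u)}{\rho(s_u)}+\sum_iS_i\Bigr)\mathbf 1_A\Bigr].$$
By the Cauchy-Schwarz inequality,
$$\mathbb E(\hat s_u-s_u^\circ)^2\ge\frac{1-o(1)}{o(m\ell)+m\,\mathbb ES_1^2}.\tag{11}$$

At each level, $u$ makes at most one comparison as a non-pivot. By symmetry, it also makes at most one in expectation as a pivot. Orthogonality gives
$$\mathbb ES_1^2\le\frac{K_2}4+\frac{K_2-K_1}4+\mathbb EU_1^2.$$
Again by symmetry, $\mathbb EU_1^2$ is the expected information per item of the cell containing $u$. The size $M$ of that cell satisfies
$$\mathbb E(M-1)_+\le n\Bigl(\frac{1+\varepsilon^2}2\Bigr)^{K_2}\le n^{\mu-\eta+o(1)}.$$

If $\mu=0$, then $M\ge2$ has polynomially small probability, so $\mathbb EU_1^2=o(1)$ by (10). This remains true if the whole execution is revealed, because (10) also bounds the information in the execution.

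If $\mu>0$, then $M>n^{\mu-\eta/2}$ has polynomially small probability and contributes $o(1)$ by (10). Otherwise $M\varepsilon^2\le n^{-\eta/3}$, and Lemma 5.1 applies. Hence $\mathbb EU_1^2\le\mu\ell/8+o(\ell)$.

In both cases $\mathbb ES_1^2\le(1-\mu/2+3\eta+o(1))\,\ell/4$. Substitute this in (11), average over $u$, and let $\eta\to0$. $\blacksquare$

## 6 Comparison of Models

By Lemma 3.1, QuickSort and Plackett-Luce agree on the joint law of any collection of disjoint pairs. Their full rankings nevertheless differ in statistical value by an unbounded factor. Two QuickSort rankings give risk $(2+o(1))/\log_2n$. By (1), Plackett-Luce needs at least $(\frac14-o(1))\log_2n$ rankings to match this, and every Thurstonian location model with finite Fisher information needs $\Omega(\log n)$.

Hiding the pivots costs nothing to first order when $2\le m=n^{o(1)}$, since Theorems 4.1 and 5.1 give $R_m(n)\sim R^*_m(n)\sim4/(m\log_2n)$. For $m=n^\mu$ with $0<\mu\le1/3$, they give
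$$\frac4{1-\mu/2}-o(1)\ \le\ m\,R_m(n)\log_2n\ \le\ \frac4{1-2\mu}+o(1).$$
The constant is therefore strictly larger than $4$ in this range, but we have not determined it.

The estimator used for $m>\ell^{1/3}$ is an exhaustive search, and we do not know whether its accuracy can be matched in polynomial time throughout that range. Our results are asymptotic in $\log n$ with $B$ fixed, so they do not say at what list length the advantage over Plackett-Luce appears.
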